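# Ball separation in Hilbert spaces: an exact width formula and sharp bounds for prox-regular sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the width of spherical shells separating a bounded set $C$ from a set $S$ in a Hilbert space. Whenever it is positive, the supremum of these widths equals a distance between the means and standard deviations of probability measures carried by the two sets. In every dimension at least two, this determines the best width guaranteed between an $r$-prox-regular set and an $s$-strongly convex set at distance $g$, for all $r,s,g>0$, and the exact range in which that width is positive. The ball separation theorem of Adly, Nacry and Thibault covers the case $g<r-s$. We also obtain bounds when $S$ only has positive $\mu$-reach and $C$ is bounded, closed and convex. These are optimal in every dimension at least three.

**Keywords.** Prox-regular set, strongly convex set, $\mu$-reach, quadratic support functional, duality, ball separation.

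## 1 Introduction

This paper deals with the separation of two subsets of a Hilbert space $X$ by two concentric spheres. Let $S$ be $r$-prox-regular, let $C$ be $s$-strongly convex, and let $g>0$ be the distance between them. S. Adly, F. Nacry and L. Thibault [1, Theorem 5.4] proved that if $s<r$ and $g<r-s$, then a spherical shell of width $g$ separates $C$ from $S$. We remove both restrictions and find the optimal width. For arbitrary reals $r,s,g>0$, put $\eta:=g+s-r$ and

$$
W(r,s,g):=\begin{cases} g & \text{if } \eta\le 0,\\ r-\sqrt{s^2-\eta^2} & \text{if } 0\le \eta\le s/\sqrt2,\\ g-(\sqrt2-1)s & \text{if } \eta\ge s/\sqrt2.\end{cases} \tag{1.1}
$$

Whenever this number is positive, a shell of that width separates $C$ from $S$. If $\dim X\ge2$, no larger width can be guaranteed, and no positive width can be guaranteed when $W(r,s,g)\le0$.

This is a case of our main result, Theorem 5.1. There $S$ need only have positive $\mu$-reach, which allows re-entrant corners, and $C$ may be any closed convex set contained in a ball of given radius. The proof rests on a duality theorem for the width of a separating shell which requires no regularity of either set.

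Section 2 fixes the notation and collects the facts needed about distance functions. The duality theorem is Theorem 3.1 in Section 3. In Section 4, after a review of earlier work, Theorem 4.1 extends the functional separation property of [1] from points to sets, as a necessary and sufficient condition. Section 5 contains Theorem 5.1, formula (1.1) as Corollary 5.1, and a version for a small nonconvex set $C$ in Theorem 5.2.

## 2 Notation and preliminaries

Throughout, $X\ne\{0\}$ is a real Hilbert space. We write $B(a,t)$ and $B[a,t]$ for its open and closed balls, and $t^+:=\max\{t,0\}$. For nonempty sets $C,S\subset X$, put

$$
d_S(a):=\inf_{y\in S}\|y-a\|,\qquad \operatorname{dfar}_C(a):=\sup_{x\in C}\|x-a\|,\qquad \operatorname{gap}(C,S):=\inf_{x\in C}d_S(x).
$$

### 2.1 Means and standard deviations

Let $\mathcal P(C)$ be the set of finitely supported probability measures on $C$, and let $[x]$ be the unit mass at $x$. The mean and the standard deviation of $\nu\in\mathcal P(C)$ are

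$$
b_\nu:=\int x\,d\nu(x),\qquad \sigma_\nu:=\Big(\int\|x-b_\nu\|^2\,d\nu(x)\Big)^{1/2}.
$$

For every $a\in X$,

$$
\int\|x-a\|^2\,d\nu(x)=\|b_\nu-a\|^2+\sigma_\nu^2. \tag{2.1}
$$

In particular, $\sigma_\nu\le R$ if $C$ lies in a closed ball of radius $R$.

### 2.2 Prox-regular sets and sets with positive $\mu$-reach

Let $S$ be nonempty and closed. A unit vector $v$ is a *proximal normal* to $S$ at $p\in S$ if $S\cap B(p+tv,t)=\emptyset$ for some $t>0$. Given $r\in\,]0,+\infty]$, the set $S$ is *$r$-prox-regular* if this holds for every such pair $(p,v)$ and every real $t\in\,]0,r]$. Equivalently, each point of $\{d_S<r\}$ has a unique nearest point in $S$, which depends continuously on it (see [9, 16]).

Suppose that $S$ is $r$-prox-regular with $r<+\infty$, and that $0<d_S(b)<r$. Let $p$ be the nearest point of $b$ in $S$. Then $a:=p+r(b-p)/d_S(b)$ satisfies

$$
d_S(a)=r\qquad\text{and}\qquad\|a-b\|=r-d_S(b). \tag{2.2}
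$$

Thus $d_S$ increases with slope $1$ from $b$ to $a$. Allowing a smaller slope leads to the following notion, introduced in $\mathbb R^n$ by F. Chazal, D. Cohen-Steiner and A. Lieutier [8].

**Definition 2.1** *Let $r\in[0,+\infty]$ and $\mu\in\,]0,1]$. A nonempty closed set $S$ has $\mu$-reach at least $r$ if*

$$
\limsup_{y\to x,\ y\neq x}\frac{d_S(y)-d_S(x)}{\|y-x\|}\ge\mu\qquad\text{whenever } 0<d_S(x)<r.
$$

Every $r$-prox-regular set has $1$-reach at least $r$. For $r=0$ the condition is void.

**Lemma 2.1** *Let $S$ have $\mu$-reach at least $r$, let $b\notin S$ and put $\delta:=d_S(b)$. For every real $\ell\ge0$,*

$$
\sup_{a\in B[b,\ell]}d_S(a)\ \ge\ \min\{\delta+\mu\ell,\ \max\{r,\delta\}\}.
$$

**Proof.** We may assume $\delta<r$ and $\ell>0$. Suppose that the supremum $m$ is less than both $r$ and $\delta+\mu\ell$. Choose $\mu'\in\,]0,\mu[$ with $m<\delta+\mu'\ell$. Ekeland's variational principle [10], applied to $-d_S$ on $B[b,\ell]$, gives a point $z$ of this ball such that

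$$
d_S(z)\ge\delta+\mu'\|z-b\|,\qquad d_S(y)\le d_S(z)+\mu'\|y-z\|\quad\text{for all }y\in B[b,\ell].
$$

The first inequality and $d_S(z)\le m$ give $\|z-b\|<\ell$ and $0<d_S(z)<r$. The second then contradicts Definition 2.1 at $z$. ∎

## 3 Separating shells and moment gap

Let $C,S$ be nonempty subsets of $X$ and let $m>0$. A *slab of width $m$* separates $C$ from $S$ if there is a unit vector $u$ with

$$
\langle u,y-x\rangle\ge m\qquad\text{for all }x\in C,\ y\in S. \tag{3.1}
$$

By the Hahn–Banach theorem, this happens exactly when the convex hulls are at distance at least $m$. In other words, $\|b_\pi-b_\nu\|\ge m$ for all $\nu\in\mathcal P(C)$ and $\pi\in\mathcal P(S)$.

Similarly, a *shell of width $m$* separates $C$ from $S$ if there is $a\in X$ with

$$
\|y-a\|\ge\|x-a\|+m\qquad\text{for all }x\in C,\ y\in S. \tag{3.2}
$$

This means that $C\subset B[a,t]$ and $S\cap B(a,t+m)=\emptyset$ for some $t\ge 0$. For bounded $C$ we put

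$$
w(C,S):=\sup_{a\in X}\big(d_S(a)-\operatorname{dfar}_C(a)\big).
$$

Related margin problems for spheres have been studied algorithmically in classification and location theory [5, 12]. The familiar lifting $x\mapsto(x,\|x\|^2)$ turns spheres into hyperplanes, but it does not preserve widths. The following quantity does compute them.

**Definition 3.1** *For $\nu\in\mathcal P(C)$ and $\pi\in\mathcal P(S)$, let*

$$
\Delta(\nu,\pi):=\Big(\|b_\pi-b_\nu\|^2+\big((\sigma_\pi-\sigma_\nu)^+\big)^2\Big)^{1/2}.
$$

*The moment gap $\Delta(C,S)$ is the infimum of $\Delta(\nu,\pi)$ over all such pairs.*

Without the positive part, expressions of this kind are classical lower bounds for the quadratic Wasserstein distance [11].

**Lemma 3.1** *For all $\nu\in\mathcal P(C)$, $\pi\in\mathcal P(S)$ and $a\in X$,*

$$
d_S(a)\le\big(\|b_\nu-a\|^2+\sigma_\nu^2\big)^{1/2}+\Delta(\nu,\pi)\le\operatorname{dfar}_C(a)+\Delta(\nu,\pi).
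$$

**Proof.** In the Hilbert space $X\times\mathbb R$ we have

$$
(b_\pi-a,\sigma_\pi)=\big(b_\nu-a,\min\{\sigma_\nu,\sigma_\pi\}\big)+\big(b_\pi-b_\nu,(\sigma_\pi-\sigma_\nu)^+\big).
$$

By (2.1), the left side has norm at least $d_S(a)$. The triangle inequality gives the first estimate, and (2.1) gives the second. ∎

We first prove the converse for finite sets.

**Lemma 3.2** *Let $C,S$ be nonempty finite sets and let $0<m<\Delta(C,S)$. Then a shell or a slab of width $m$ separates $C$ from $S$.*

**Proof.** Put $\varepsilon:=\Delta(C,S)-m$ and $\tau_\nu:=(\sigma_\nu^2+\varepsilon^2)^{1/2}$. The function

$$
G(\nu,\pi):=\|b_\pi-b_\nu\|^2+\big((\tau_\pi-\tau_\nu)^+\big)^2
$$

is continuously differentiable on the product of simplices $\mathcal P(C)\times\mathcal P(S)$. Since $\tau_\nu-\sigma_\nu$ and $\tau_\pi-\sigma_\pi$ lie in $[0,\varepsilon]$, we have $\sqrt{G(\nu,\pi)}\ge\Delta(\nu,\pi)-\varepsilon\ge m$. Fix a minimizer $(\nu,\pi)$ of $G$ and set

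$$
v:=b_\pi-b_\nu,\qquad k:=(\tau_\pi-\tau_\nu)^+,\qquad D:=(\|v\|^2+k^2)^{1/2}\ge m.
$$

For $y\in S$ and $\lambda\in[0,1]$, the measure $(1-\lambda)\pi+\lambda[y]$ has mean $b_\pi+\lambda(y-b_\pi)$ and variance

$$
(1-\lambda)\sigma_\pi^2+\lambda(1-\lambda)\|y-b_\pi\|^2.
$$

The right derivative of $G$ along this path at $\lambda=0$ is nonnegative. The same holds for the corresponding variations of $\nu$. Hence

$$
2\langle v,y-b_\pi\rangle+\frac{k}{\tau_\pi}\big(\|y-b_\pi\|^2-\sigma_\pi^2\big)\ge0\qquad\text{for all }y\in S, \tag{3.3}
$$

$$
2\langle v,x-b_\nu\rangle+\frac{k}{\tau_\nu}\big(\|x-b_\nu\|^2-\sigma_\nu^2\big)\le0\qquad\text{for all }x\in C. \tag{3.4}
$$

*Case 1: $k=0$.* Then $\|v\|=D$, and subtraction gives $\langle v,y-x\rangle\ge\|v\|^2$. So (3.1) holds with $u:=v/D$.

*Case 2: $k>0$.* Since $k=\tau_\pi-\tau_\nu$, we may define

$$
a:=b_\pi-\frac{\tau_\pi}{k}v=b_\nu-\frac{\tau_\nu}{k}v.
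$$

Expanding $\|y-a\|^2$ and using (3.3), we get for $y\in S$

$$
\|y-a\|^2+\varepsilon^2\ge\sigma_\pi^2+\frac{\tau_\pi^2}{k^2}\|v\|^2+\varepsilon^2=\frac{\tau_\pi^2D^2}{k^2}.
$$

In the same way, (3.4) gives $\|x-a\|^2+\varepsilon^2\le\tau_\nu^2D^2/k^2$ for $x\in C$. Therefore

$$
\sqrt{\|y-a\|^2+\varepsilon^2}-\sqrt{\|x-a\|^2+\varepsilon^2}\ge D\ge m.
$$

The function $t\mapsto\sqrt{t^2+\varepsilon^2}$ is increasing and $1$-Lipschitz on $[0,+\infty[$, so (3.2) follows. ∎

**Theorem 3.1** *Let $C,S$ be arbitrary nonempty subsets of $X$.*

*(a) For every real $m>0$, one has $\Delta(C,S)\ge m$ if and only if a shell or a slab of width $m$ separates $C$ from $S$.*

*(b) If $C$ is bounded, then $w(C,S)^+=\Delta(C,S)$.*

**Proof.** (a) If (3.2) holds, then $\Delta(C,S)\ge m$ by Lemma 3.1. If (3.1) holds, then $\|b_\pi-b_\nu\|\ge m$ for all $\nu,\pi$, with the same conclusion.

Conversely, assume $\Delta(C,S)\ge m$. For each index $i=(x,y,\theta)\in C\times S\times\,]0,m[$, define a continuous linear functional and a closed convex cone in $X\times\mathbb R$ by

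$$
L_i(u,\kappa):=\kappa\big(\|y\|^2-\|x\|^2-\theta^2\big)+2\langle u,y-x\rangle,
$$

$$
K_i:=\{(u,\kappa):\ \kappa\ge0,\ L_i(u,\kappa)\ge2\theta\|\kappa x+u\|\}.
$$

For $\kappa>0$, membership in $K_i$ means $\|y-a\|\ge\|x-a\|+\theta$ with $a:=-u/\kappa$. For $\kappa=0$, it means $\langle u,y-x\rangle\ge\theta\|u\|$. Passing to subsets does not decrease the moment gap. So Lemma 3.2, applied with the largest $\theta$ involved, shows that any finitely many of the cones $K_i$ have a common nonzero element.

Fix an index $j=(x_0,y_0,\theta_0)$ and put $\Lambda(u,\kappa):=\kappa+L_j(u,\kappa)$. On $K_j$ we have

$$
\Lambda(u,\kappa)\ge\kappa+2\theta_0\|\kappa x_0+u\|.
$$

Thus $\Lambda>0$ on $K_j\setminus\{0\}$, and the closed convex set $K_j\cap\{\Lambda=1\}$ is bounded, hence weakly compact. Its intersections with the $K_i$ are weakly closed and have the finite intersection property. Consequently, some nonzero $(u,\kappa)$ belongs to every $K_i$. Letting $\theta\uparrow m$ gives (3.2) if $\kappa>0$, and (3.1) for $u/\|u\|$ if $\kappa=0$.

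(b) Lemma 3.1 gives $w(C,S)^+\le\Delta(C,S)$. Suppose $m:=\Delta(C,S)>0$ and apply (a). In the case of a shell, $w(C,S)\ge m$. In the case of a slab with unit normal $u$, for every $\lambda>0$ we have

$$
\|y+\lambda u\|\ge\lambda+\langle u,y\rangle,\qquad \|x+\lambda u\|\le\lambda+\langle u,x\rangle+\frac{\|x\|^2}{2\lambda}.
$$

Since $C$ is bounded, taking $a=-\lambda u$ with $\lambda\to+\infty$ again gives $w(C,S)\ge m$. ∎

## 4 Prox-regularity and functional separation of sets

Ball separation of an $r$-prox-regular set and an $s$-strongly convex set goes back to J.-P. Vial [19, Theorem 5.1] in finite dimensions and to G.E. Ivanov [13, Theorem 1.18.2] in Hilbert spaces. Banach space versions are due to M.V. Balashov and Ivanov [6], and to Ivanov and M.S. Lopushanski [14], who treat summands of balls and quasiballs. To our knowledge, these results all require the convex set to be at least as curved as the balls that support the other set, which here means $s\le r$. For a point and a set, duality formulas are given in [2] in the prox-regular case and in [15] in the strongly convex case.

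The functional form of separation in [1] uses, for a real $r>0$,

$$
q_{x^*,r}(x):=\langle x^*,x\rangle-\frac{\|x\|^2}{2r},\qquad \varphi_{S,r}(x^*):=\sup_{y\in S}q_{x^*,r}(y).
$$

By [1, Theorem 4.3], if $S$ is $r$-prox-regular and $0<d_S(x)<r$, then $q_{x^*,r}(x)>\varphi_{S,r}(x^*)$ for a suitable $x^*$. With $a:=rx^*$ one has

$$
2r\,q_{x^*,r}(x)=\|a\|^2-\|x-a\|^2,\qquad 2r\,\varphi_{S,r}(x^*)=\|a\|^2-d_S^2(a). \tag{4.1}
$$

Hence, by Theorem 3.1(b), a bounded set $C$ satisfies $\inf_Cq_{x^*,r}>\varphi_{S,r}(x^*)$ for some $x^*$ exactly when $\Delta(C,S)>0$. For prox-regular $S$, one can also prescribe both radii of the shell.

**Theorem 4.1** *Let $S$ be $r$-prox-regular with $r\in\,]0,+\infty[$, and let $t\in[0,r]$. Let $C$ be a nonempty set which is not a singleton contained in $S$. The following are equivalent.*

*(a) For every $\nu\in\mathcal P(C)$, one has $\sigma_\nu^2+\big((r-d_S(b_\nu))^+\big)^2\le t^2$.*

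*(b) There is $x^*\in X$ such that*

$$
\inf_Cq_{x^*,r}\ge\frac{r^2-t^2}{2r}+\max\Big\{\varphi_{S,r}(x^*),\ \frac r2\big(\|x^*\|^2-1\big)\Big\}.
$$

*(c) There is $a\in X$ such that $C\subset B[a,t]$ and $S\cap B(a,r)=\emptyset$.*

**Proof.** For $x\in C$, define

$$
h_x(a):=\|x-a\|^2+\big(r^2-d_S^2(a)\big)^+=\max\Big\{\|x-a\|^2,\ r^2+\sup_{y\in S}\big(\|x-a\|^2-\|y-a\|^2\big)\Big\}.
$$

As in E. Asplund's classical argument [3], the functions under the supremum are affine in $a$. So $h_x$ is convex, and it is also continuous and coercive. By (4.1), assertion (b) says that some $a$ satisfies $h_x(a)\le t^2$ for all $x\in C$.

(a) ⇒ (b). Let $\nu\in\mathcal P(C)$. If $0<d_S(b_\nu)<r$, take $a$ from (2.2) with $b=b_\nu$. Otherwise take $a=b_\nu$. In both cases,

$$
\int h_x(a)\,d\nu(x)=\sigma_\nu^2+\big((r-d_S(b_\nu))^+\big)^2\le t^2.
$$

Let $F\subset C$ be nonempty and finite. The integral is continuous, convex in $a$, and affine in $\nu$ on the compact simplex $\mathcal P(F)$. The minimax theorem [18] therefore gives

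$$
\inf_{a\in X}\max_{x\in F}h_x(a)=\sup_{\nu\in\mathcal P(F)}\inf_{a\in X}\int h_x(a)\,d\nu(x)\le t^2.
$$

Thus the weakly compact sets $\{h_x\le t^2+\varepsilon\}$, with $x\in C$ and $\varepsilon>0$, have the finite intersection property. A common point gives (b).

(b) ⇒ (c). Let $h_x(a)\le t^2$ for all $x\in C$, and put $d:=d_S(a)$. If $d\ge r$, we are done. If $d=0$, then $t=r$ and $C=\{a\}\subset S$, which is excluded. Otherwise $k:=r^2-d^2$ satisfies $0<k\le t^2$, and $C\subset B[a,\sqrt{t^2-k}]$. By (2.2), there is $a'$ with $d_S(a')=r$ and

$$
\|a'-a\|=r-d=\frac{k}{r+\sqrt{r^2-k}}\le\frac{k}{t+\sqrt{t^2-k}}=t-\sqrt{t^2-k}.
$$

Then $a'$ satisfies (c).

(c) ⇒ (a). We have $(r-d_S(b_\nu))^+\le\|a-b_\nu\|$, so (2.1) gives (a). ∎

The choice $C=\{x\}$ and $t=r-d_S(x)$ recovers the separation property from [1] quoted above.

## 5 Ball separation with optimal width

For $s\in\,]0,+\infty[$, a nonempty set is *$s$-strongly convex* if it is the intersection of a nonempty family of closed balls of radius $s$. For $s=+\infty$, the term will mean nonempty, closed and convex. We put

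$$
\rho_s(\sigma):=s-\sqrt{s^2-\sigma^2}\quad(0\le\sigma\le s<+\infty),\qquad\rho_\infty:=0.
$$

We use the support principle (see [17, Theorem 4.1.2] or [1, Theorem 5.1]): if $E$ is $s$-strongly convex with $s<+\infty$ and $v$ is a unit outer normal to $E$ at $z\in E$, then $E\subset B[z-sv,s]$.

The next lemma gathers two facts of a standard kind (compare [15, 17]).

**Lemma 5.1** *Let $C$ be $s$-strongly convex.*

*(a) For every $\nu\in\mathcal P(C)$, one has $B[b_\nu,\rho_s(\sigma_\nu)]\subset C$.*

*(b) If $s<+\infty$ and $\operatorname{dfar}_C(a)>s$, there is $z\in X$ with $\operatorname{dfar}_C(z)\le s$ and $\|a-z\|\le\operatorname{dfar}_C(a)-s$.*

**Proof.** (a) For $s=+\infty$ this is convexity. Otherwise, (2.1) shows that every ball $B[z,s]$ containing $C$ satisfies $\|b_\nu-z\|\le\sqrt{s^2-\sigma_\nu^2}$. Each such ball therefore contains $B[b_\nu,\rho_s(\sigma_\nu)]$.

(b) The set $E:=\bigcap_{x\in C}B[x,s]$ is $s$-strongly convex, and $C=\bigcap_{z'\in E}B[z',s]$. Let $z$ be the projection of $a\notin E$ onto $E$, and let $v:=(a-z)/\|a-z\|$. The support principle gives $E\subset B[z-sv,s]$, so $z-sv\in C$. Hence $\operatorname{dfar}_C(a)\ge\|a-z\|+s$. ∎

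For $r\in[0,+\infty]$, $\mu\in\,]0,1]$ and reals $\delta,\sigma\ge0$, define

$$
\Psi_{r,\mu}(\delta,\sigma):=\sup_{\ell\ge0}\Big(\min\{\delta+\mu\ell,\ \max\{r,\delta\}\}-\sqrt{\ell^2+\sigma^2}\Big).
$$

This function is at most $\delta$, nondecreasing in $\delta$, nonincreasing in $\sigma$, and $1$-Lipschitz in each variable. Maximizing in $\ell$ gives, in particular,

$$
\Psi_{r,1}(\delta,\sigma)=\max\{r,\delta\}-\sqrt{\sigma^2+((r-\delta)^+)^2}\qquad(r<+\infty), \tag{5.1}
$$

$$
\Psi_{\infty,\mu}(\delta,\sigma)=\delta-\sigma\sqrt{1-\mu^2}. \tag{5.2}
$$

**Proposition 5.1** *Let $S$ have $\mu$-reach at least $r$, and let $C$ be any nonempty bounded set. Then*

$$
w(C,S)^+\ge\inf_{\nu\in\mathcal P(C)}\Psi_{r,\mu}\big(d_S(b_\nu),\sigma_\nu\big).
$$

**Proof.** Fix $\nu\in\mathcal P(C)$ and $\pi\in\mathcal P(S)$, and put $\delta:=d_S(b_\nu)$. By Theorem 3.1(b), it suffices to show $\Delta(\nu,\pi)\ge\Psi_{r,\mu}(\delta,\sigma_\nu)$. If $\delta=0$, the right side is nonpositive. If $\delta>0$, Lemmas 2.1 and 3.1 give, for every $\ell\ge0$,

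$$
\min\{\delta+\mu\ell,\max\{r,\delta\}\}\le\sup_{a\in B[b_\nu,\ell]}d_S(a)\le\sqrt{\ell^2+\sigma_\nu^2}+\Delta(\nu,\pi).
$$

Rearranging and taking the supremum over $\ell$ completes the proof. ∎

In this argument, both the centre and the radius of the ball tested against $\nu$ may depend on $\nu$. Theorem 3.1 turns these separate tests into a separation of the whole set. For convex $C$, the resulting bound is optimal.

**Theorem 5.1** *Let $r\in[0,+\infty]$, $\mu\in\,]0,1]$ and $s\in\,]0,+\infty]$. Let $g>0$ and $R\in[0,s]$ be reals, and set*

$$
M:=\min_{0\le\sigma\le R}\Psi_{r,\mu}\big(g+\rho_s(\sigma),\sigma\big).
$$

*Call a pair $(C,S)$ admissible if $S$ has $\mu$-reach at least $r$, the set $C$ is $s$-strongly convex and lies in a closed ball of radius $R$, and $\operatorname{gap}(C,S)\ge g$.*

*(a) If $M>0$, every admissible pair satisfies $w(C,S)\ge M$. If in addition $s<+\infty$, there are $a\in X$ and $t\in[0,s]$ such that*

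$$
C\subset B[a,t]\qquad\text{and}\qquad S\cap B(a,t+M)=\emptyset.
$$

*(b) Assume that $\dim X\ge3$, or that $\dim X=2$ and $\mu=1$. Whatever the sign of $M$, there is an admissible pair with $\operatorname{gap}(C,S)=g$ and $w(C,S)\le M$. When $\mu=1$ and $r>0$, the set $S$ can be taken $r$-prox-regular.*

**Proof.** (a) Let $\nu\in\mathcal P(C)$. Then $\sigma_\nu\le R$. By Lemma 5.1(a), the ball $B[b_\nu,\rho_s(\sigma_\nu)]$ is at distance at least $g>0$ from $S$, so

$$
d_S(b_\nu)\ge g+\rho_s(\sigma_\nu). \tag{5.3}
$$

Proposition 5.1 gives $w(C,S)^+\ge M$. Since $M>0$, this means $w(C,S)\ge M$.

Now let $s<+\infty$. Put $F:=d_S-\operatorname{dfar}_C$, and consider the weakly compact set $E:=\{\operatorname{dfar}_C\le s\}$. For $a\notin E$, the point $z\in E$ from Lemma 5.1(b) satisfies

$$
F(z)\ge d_S(a)-\|a-z\|-s\ge F(a).
$$

Thus $\sup_EF\ge M$. For $0<m<M$, the set $\{F\ge m\}$ is defined by the inequalities

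$$
\|y\|^2-\|x\|^2-2\langle a,y-x\rangle-m^2\ge2m\|x-a\|\qquad(x\in C,\ y\in S),
$$

so it is closed and convex. The sets $E\cap\{F\ge m\}$ are therefore nonempty, nested and weakly compact. Take a common point $a$ and put $t:=\operatorname{dfar}_C(a)$.

(b) Let $\sigma$ attain the minimum defining $M$, and put

$$
\rho:=\rho_s(\sigma),\qquad\delta:=g+\rho,\qquad T:=\max\{r,\delta\},\qquad c:=\sqrt{1-\mu^2}.
$$

Choose orthonormal vectors $e_1,e_2,e_3$, where $e_3$ is not needed if $\mu=1$. Let $P$ be the orthogonal projection onto $Y:=e_1^\perp$, and let $u_\pm:=-\mu e_2\pm ce_3$.

*Step 1: the set $S$.* Suppose first that $r<+\infty$. Define

$$
U:=\{u\in Y:\ \|u\|=1,\ \langle u,e_2\rangle\ge-\mu\},\qquad\gamma(z):=\sup_{u\in U}\langle u,z\rangle.
$$

We claim that

$$
\gamma(z)=\gamma(Pz)\ge\mu\|Pz\|\qquad\text{for all }z\in X. \tag{5.4}
$$

It suffices to consider a unit vector $z\in Y\setminus U$. Then $\mu<1$ and $z=-\alpha e_2+\beta v$, where $\mu<\alpha\le1$, $\beta=\sqrt{1-\alpha^2}\le c$, and $v$ is a unit vector orthogonal to $e_1,e_2$. The vector $-\mu e_2+cv\in U$ gives

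$$
\gamma(z)\ge\alpha\mu+\beta c\ge\alpha\mu+1-\alpha^2\ge\mu,
$$

which proves (5.4).

Set $p:=\mu^{-1}(T-\delta)e_2$, $f(x):=T-\gamma(x-p)$ and $S:=\{f\le0\}$. The function $f$ is an infimum of affine functions with unit gradients. It is $1$-Lipschitz, so $d_S\ge f^+$. The set $S$ contains each half-space on which one of these affine functions is nonpositive, so $d_S\le f^+$. Hence $d_S=f^+$.

We have $f(0)=\delta$ and $f\le T$. Averaging over $u_\pm\in U$ gives $f(x)\le\delta+\mu\langle x,e_2\rangle$. Thus

$$
d_S(0)=\delta,\qquad d_S(x)=d_S(Px)\le\min\{\delta+\mu\|x\|,\ T\}\quad\text{for all }x\in X. \tag{5.5}
$$

If $0<d_S(x)<r$, then $z:=P(x-p)\ne0$, and (5.4) gives

$$
f(x-\lambda z)=f(x)+\lambda\gamma(z)\ge f(x)+\mu\lambda\|z\|\qquad(0\le\lambda\le1).
$$

So $S$ has $\mu$-reach at least $r$. For $\mu=1$, the set $S=\{x:\|P(x-p)\|\ge T\}$ is the complement of an open cylinder of radius $T$. It is $T$-prox-regular, hence $r$-prox-regular if $r>0$.

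If $r=+\infty$, take instead $f(x):=\delta-\max\{\langle u_+,x\rangle,\langle u_-,x\rangle\}$ and $S:=\{f\le0\}$. Again $d_S=f^+$ and (5.5) holds. The function $f$ has slope $\mu$ in the direction $e_2$, and $S$ is a half-space when $\mu=1$.

*Step 2: the set $C$.* If $s=+\infty$, let $C$ be the segment $[-\sigma e_1,\sigma e_1]$. Otherwise put $h:=\sqrt{s^2-\sigma^2}$ and

$$
C:=\bigcap_{z\in Y,\ \|z\|=h}B[z,s]=\big\{x:\ \langle x,e_1\rangle^2+(\|Px\|+h)^2\le s^2\big\}.
$$

In both cases $C$ is $s$-strongly convex, and

$$
\pm\sigma e_1\in C,\qquad B[0,\rho]\subset C\subset B[0,\sigma],\qquad P(C)\subset B[0,\rho].
$$

By (5.5), the last inclusion gives $\operatorname{gap}(C,S)\ge\delta-\rho=g$. The inclusion $B[0,\rho]\subset C$ gives the reverse inequality. So the pair is admissible, with gap exactly $g$.

*Step 3: the width.* Since $\pm\sigma e_1\in C$, we have $\operatorname{dfar}_C(a)\ge\sqrt{\|a\|^2+\sigma^2}$ for all $a\in X$. Together with (5.5), this yields $w(C,S)\le\Psi_{r,\mu}(\delta,\sigma)=M$. ∎

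**Corollary 5.1** *Let $r,s,g>0$ be reals and let $W:=W(r,s,g)$ be given by (1.1). Then $W>0$ if and only if $g>g_0(r,s)$, where*

$$
g_0(r,s):=\begin{cases}0&\text{if } s\le r,\\ r-s+\sqrt{s^2-r^2}&\text{if } r\le s\le\sqrt2\,r,\\ (\sqrt2-1)s&\text{if } s\ge\sqrt2\,r.\end{cases}
$$

*In that case, for every $r$-prox-regular set $S$ and every $s$-strongly convex set $C$ with $\operatorname{gap}(C,S)=g$, there are $a\in X$ and $t\in[0,s]$ such that*

$$
C\subset B[a,t]\qquad\text{and}\qquad S\cap B(a,t+W)=\emptyset.
$$

*If $\dim X\ge2$, then for all $r,s,g>0$ some such pair satisfies $w(C,S)\le W$.*

**Proof.** Apply Theorem 5.1 with $\mu=1$ and $R=s$. To compute $M$, put $h:=\sqrt{s^2-\sigma^2}\in[0,s]$, so that $g+\rho_s(\sigma)=r+\eta-h$. By (5.1), the function to be minimized is

$$
h\longmapsto\begin{cases}r-\sqrt{s^2+\eta^2-2\eta h}&\text{if } h\ge\eta,\\ g+s-h-\sqrt{s^2-h^2}&\text{if } h\le\eta.\end{cases}
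$$

If $\eta\le0$, the first expression applies throughout and is nonincreasing. Its value at $h=s$ is $g$. If $\eta>0$, the first expression is increasing, while the second decreases up to $h=s/\sqrt2$ and increases afterwards. The minimum is then attained at $h=\min\{\eta,s/\sqrt2\}$. In all cases $M=W$.

Finally, $W$ is continuous and strictly increasing in $g$. It is positive for all $g>0$ when $s\le r$. When $s>r$, substitution in (1.1) shows that it vanishes at $g=g_0(r,s)$. ∎

**Remark 5.1** Suppose $g+s\le r$. Then $S$ is $(g+s)$-prox-regular, and (5.3) gives condition (a) of Theorem 4.1 with $(g+s,s)$ in place of $(r,t)$. So one may take $t=s$ in Corollary 5.1, which is the conclusion of [1, Theorem 5.4].

By (1.1), $W<g$ as soon as $g+s>r$. In dimension at least two, $g+s\le r$ is therefore the exact range in which the whole gap can always be kept. For equal radii $s=r$ and $g\le r/\sqrt2$, the optimal width is $r-\sqrt{r^2-g^2}$, which is only of order $g^2/r$.

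**Remark 5.2** Formulas (5.1) and (5.2) give other explicit cases of Theorem 5.1.

| $S$ | $C$ | $M$ |
|---|---|---|
| $r$-prox-regular, $r<+\infty$ | closed convex, in a ball of radius $R$ | $\max\{r,g\}-\sqrt{R^2+((r-g)^+)^2}$ |
| infinite $\mu$-reach | closed convex, in a ball of radius $R$ | $g-R\sqrt{1-\mu^2}$ |
| infinite $\mu$-reach | $s$-strongly convex, $R=s<+\infty$ | $g-(\sqrt{2-\mu^2}-1)s$ |
| any nonempty closed set | $s$-strongly convex, $R=s<+\infty$ | $g-(\sqrt2-1)s$ |

The constant $(\sqrt2-1)s$ in the last row, and in the last case of (1.1), is already known. A.A. Borisenko and K.D. Drach [7] obtained it as the sharp width of a shell containing a closed Euclidean hypersurface with normal curvatures at least $1/s$.

Proposition 5.1 also applies when neither set is convex. The distance estimate (5.6) below is a variance form of a known bound for convex hulls of subsets of a set with positive reach [4].

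**Theorem 5.2** *Let $r,r',R,g$ be positive reals with $R<r'$ and $g\le\min\{r,r'\}$. Put*

$$
M':=r-\sqrt{R^2+\big(r-g+\rho_{r'}(R)\big)^2}.
$$

*Let $S$ be $r$-prox-regular, and let $C$ be an $r'$-prox-regular set lying in a closed ball of radius $R$, with $\operatorname{gap}(C,S)=g$. If $M'>0$, then $w(C,S)\ge M'$. If $\dim X\ge2$, then, whatever the sign of $M'$, some such pair satisfies $w(C,S)^+=(M')^+$.*

**Proof.** Put $\rho:=\rho_{r'}(R)$ and $\delta:=g-\rho<r$. Let $\nu\in\mathcal P(C)$ and $d:=d_C(b_\nu)$, so that $d\le\sigma_\nu\le R<r'$. If $d>0$, then (2.2) applied to $C$, together with (2.1), gives $r'^2\le(r'-d)^2+\sigma_\nu^2$. In all cases, therefore,

$$
d_C(b_\nu)\le\rho_{r'}(\sigma_\nu)\le\rho. \tag{5.6}
$$

Hence $d_S(b_\nu)\ge\delta$, and (5.1) gives $\Psi_{r,1}(d_S(b_\nu),\sigma_\nu)\ge M'$. Proposition 5.1 proves the first assertion.

For the second, take orthonormal vectors $e_1,e_2$ and put $a_0:=(r-\delta)e_2$. Let $S:=\{a_0-re_2,\ a_0+re_2\}$, which is $r$-prox-regular. Let $C$ be the circular arc with endpoints $\pm Re_1$ and midpoint $\rho e_2$. It has radius $r'$ and centre $(\rho-r')e_2$, is shorter than a half-circle, and lies in $B[0,R]$.

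A point has several nearest points in $C$ only if its projection onto the plane of the arc lies on the ray from the centre in the direction $-e_2$. Such points are at distance at least $r'$ from $C$. Since $C$ is compact, it is $r'$-prox-regular.

The points of $S$ are $(\rho-g)e_2$ and $(\rho-g+2r)e_2$. Since $g\le\min\{r,r'\}$, their distances to $C$ are $g$ and $2r-g\ge g$. So the gap is $g$.

By Theorem 3.1(b), it remains to show $\Delta(C,S)\le(M')^+$. Put $t:=\sqrt{R^2+(r-\delta)^2}$, so that $M'=r-t$. Let $\nu:=\frac12([Re_1]+[-Re_1])$, for which $b_\nu=0$ and $\sigma_\nu=R$.

*Case 1: $t<r$.* Choose $\pi\in\mathcal P(S)$ with mean $(1-r/t)a_0$. This is possible because $\|a_0\|\le t$. By (2.1), $\sigma_\pi=rR/t$. Hence $\Delta(\nu,\pi)=r-t=M'$.

*Case 2: $t\ge r$ and $\delta\ge0$.* Choose $\pi\in\mathcal P(S)$ with mean $0$. Then $\sigma_\pi^2=r^2-(r-\delta)^2\le R^2$, so $\Delta(\nu,\pi)=0$.

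*Case 3: $t\ge r$ and $\delta<0$.* The point $y:=-\delta e_2\in S$ lies on the segment $[0,\rho e_2]$. It is therefore the mean of some $\nu'\in\mathcal P(C)$, and $\Delta(\nu',[y])=0$. ∎

## References

[1] S. Adly, F. Nacry, L. Thibault, *Prox-regular sets and Legendre-Fenchel transform related to separation properties*, preprint hal-02567171 (2020).

[2] S. Adly, F. Nacry, L. Thibault, *New metric properties for prox-regular sets*, Math. Program. 189 (2021), 7-36.

[3] E. Asplund, *Čebyšev sets in Hilbert space*, Trans. Amer. Math. Soc. 144 (1969), 235-240.

[4] D. Attali, A. Lieutier, D. Salinas, *Vietoris-Rips complexes also provide topologically correct reconstructions of sampled shapes*, Comput. Geom. 46 (2013), 448-465.

[5] A. Astorino, A. Fuduli, M. Gaudioso, *Margin maximization in spherical separation*, Comput. Optim. Appl. 53 (2012), 301-322.

[6] M.V. Balashov, G.E. Ivanov, *Weakly convex and proximally smooth sets in Banach spaces*, Izv. Math. 73 (2009), 455-499.

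[7] A.A. Borisenko, K.D. Drach, *Closeness to spheres of hypersurfaces with normal curvature bounded below*, Sb. Math. 204 (2013), 1565-1583.

[8] F. Chazal, D. Cohen-Steiner, A. Lieutier, *A sampling theory for compact sets in Euclidean space*, Discrete Comput. Geom. 41 (2009), 461-479.

[9] F.H. Clarke, R.J. Stern, P.R. Wolenski, *Proximal smoothness and the lower-$C^2$ property*, J. Convex Anal. 2 (1995), 117-144.

[10] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. 47 (1974), 324-353.

[11] M. Gelbrich, *On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces*, Math. Nachr. 147 (1990), 185-203.

[12] J. Gordillo, F. Plastria, E. Carrizosa, *Locating a semi-obnoxious facility with repelling polygonal regions*, preprint, Optimization Online (2007).

[13] G.E. Ivanov, *Weakly Convex Sets and Functions: Theory and Applications*, Fizmatlit, Moscow, 2006 (in Russian).

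[14] G.E. Ivanov, M.S. Lopushanski, *A separation theorem for nonconvex sets and its applications*, Fundam. Prikl. Mat. 21 (2016), no. 4, 23-66.

[15] F. Nacry, V.A.T. Nguyen, L. Thibault, *Farthest distance function to strongly convex sets*, J. Convex Anal. 30 (2023), 1217-1240.

[16] R.A. Poliquin, R.T. Rockafellar, L. Thibault, *Local differentiability of distance functions*, Trans. Amer. Math. Soc. 352 (2000), 5231-5249.

[17] E.S. Polovinkin, M.V. Balashov, *Elements of Convex and Strongly Convex Analysis*, Fizmatlit, Moscow, 2004 (in Russian).

[18] M. Sion, *On general minimax theorems*, Pacific J. Math. 8 (1958), 171-176.

[19] J.-P. Vial, *Strong and weak convexity of sets and functions*, Math. Oper. Res. 8 (1983), 231-259.
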